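\documentclass[a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\PC}{\mathcal{P}}
\newcommand{\HS}{\mathcal{H}}
\newcommand{\NC}{\mathcal{N}}
\newcommand{\EC}{\mathcal{E}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\allowdisplaybreaks

\title{Bregman Training of Gaussian-Initialised Networks Activates Only Polylogarithmically Many Neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent This paper proves that stochastic linearized Bregman iterations (LinBreg) train sparse neural networks. We consider a ReLU layer of width $N$ with Gaussian incoming weights and zero outgoing weights, and train both. If the signals passing through the layer stay bounded, then over a bounded training time only $\mathrm{polylog}(N)$ neurons are ever activated. This holds for every surrounding architecture and all data at once. For normalised residual networks of fixed depth with a Lipschitz loss, no assumption on the trajectory is needed. For sufficiently wide shallow networks, one pass of LinBreg learns every Barron function of norm $R$ to accuracy $\varepsilon$, under any distribution on the unit ball. With suitable parameters it uses $(R/\varepsilon)^{2d/(d+3)}$ neurons at a time, up to logarithms, and this exponent is optimal. As $N\to\infty$, full-batch LinBreg converges to the inverse scale space flow in Barron space. The sparsity is caused by the random lengths of the Gaussian weights: with fixed weights of equal length, at least $cN^{1/(d+1)}$ neurons are active.
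\\ \\
\textbf{keywords: }Barron Space, Linearized Bregman Iterations, Sparse Neural Networks, Inverse Scale Space, Lottery Tickets
\end{abstract}

\section{Introduction}
The lottery ticket hypothesis asserts that a large random network contains a small subnetwork which, trained alone from its initial weights, does as well as the whole (Frankle \& Carbin, 2019). Bregman learning tries to find such a subnetwork during training. It starts with almost all parameters at zero and releases a parameter once its accumulated gradient crosses a threshold. The resulting algorithm, LinBreg, costs about as much as stochastic gradient descent and produces very sparse networks in experiments (Bungert et al., 2022).

To study this approach at infinite width, Heeringa et al.\ (2023) introduced the inverse scale space flow in Barron space and showed that its excess loss decays like $1/t$. Their work leaves three questions. First, it gives no bound on the number of neurons. Second, it does not relate the flow to the algorithm used in practice, which is explicit, stochastic and nonconvex. Third, discretizing the flow on $N$ points gives an error of order $N^{-1/d}$, and they ask how to find points that attain the Monte Carlo rate without first solving another sparse problem.

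We address all three questions. LinBreg selects suitable points from a Gaussian initialisation by itself, it leaves almost all other neurons untouched, and its infinite-width limit is the flow.

\subsection{Related work}
Bregman iterations, the inverse scale space flow and the linearized iterations go back to Osher et al.\ (2005), Burger et al.\ (2006) and Yin et al.\ (2008). For linear regression, Osher et al.\ (2016) proved support recovery under an irrepresentable condition. For nonconvex losses, the known guarantees concern optimisation. They give convergence to critical points (Benning et al., 2021), decay of the loss (Bungert et al., 2022), or convergence under a Polyak--\L{}ojasiewicz inequality (Lunk et al., 2026). We know of no published bound on the number of neurons that LinBreg activates.

In Barron space, sparsity has been established for minimisers of regularised problems with finitely many data points (de Dios \& Bruna, 2020; Del Grande et al., 2026). Greedy methods are sparse by construction. The Frank--Wolfe method attains the Monte Carlo rate (Bach, 2017), and the orthogonal greedy algorithm attains the optimal rate (Siegel \& Xu, 2022). Both solve a maximisation problem over all neurons in each step. The global convergence results for mean-field gradient flows (Chizat \& Bach, 2018; Wojtowytsch, 2020) assume a Morse--Sard property and give neither a rate nor sparsity.

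Malach et al.\ (2020) proved that random networks contain good subnetworks, but their result does not say that training finds one. In finite dimensions, the inverse scale space flow is the small-initialisation limit of diagonal linear networks (Pesme \& Flammarion, 2023; Berthier \& Pillaud-Vivien, 2026).

Several ingredients of our proofs have earlier sources. The convex hull of $N$ Gaussian points in fixed dimension has polylogarithmically many vertices on average (R\'enyi \& Sulanke, 1963; Raynaud, 1970), and Proposition~\ref{prop:init} is a nonlinear relative of this fact. Its change of measure resembles the one used for perturbed leaders by Kalai and Vempala (2005). The exchange of data and parameters in Barron space is studied by Spek et al.\ (2023). Our covering bound combines Maurey's sampling argument (Pisier, 1981) with the approximation of zonoids (Matou\v{s}ek, 1996; Siegel, 2023). The energy estimate is the usual one for dual averaging (Nesterov, 2009; Xiao, 2010).

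\subsection{Our contribution}
Sparsity cannot simply be inherited from the flow. If the data are uniform on a sphere and the target is a nonzero constant, then the flow jumps from zero to an exact representation of the target, and no such representation has finitely many neurons. We show that sparsity comes from the initialisation, and we analyse four cases.
\begin{enumerate}
\item \emph{Arbitrary architectures.} A Gaussian layer of width $N$ with bounded signals activates $\mathcal O(\log^5N)$ neurons over a bounded training time (Theorem~\ref{th:sparse}). For normalised residual networks, the required bounds on the signals hold automatically (Theorem~\ref{th:deep}).
\item \emph{Noisy samples.} With both layers trained, one pass of LinBreg learns every Barron function (Theorem~\ref{th:learning}). The numbers of samples and of activated neurons are polynomial in $R/\varepsilon$, $d$ and $\log N$. With tuned parameters, the network has the optimal size up to logarithms at every step (Corollary~\ref{cor:tuned}).
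\item \emph{Infinite width.} The networks and their path norms converge to those of the inverse scale space flow (Theorem~\ref{th:limit}).
\item \emph{Normalised initialisation.} If the incoming weights are fixed and uniform on the sphere, then every iterate of non-negligible size has polynomially many active neurons (Theorem~\ref{th:normalised}).
\end{enumerate}

The mechanism is as follows. A neuron that has never been active has not moved, so its accumulated gradient is the value of one common function $p$ at its initial weight. This function is positively homogeneous. Dilating a set by the factor $1+1/\log N$ costs only a constant factor of Gaussian measure, in the region where the weights lie. Hence a fixed fraction of the neurons near the threshold exceed it by a definite margin, and the energy of the iteration allows only few of those. The function $p$ depends on the initialisation, so this argument has to hold for all possible $p$ at once. That is feasible because $p$ is itself a Barron function.

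Section~\ref{sec:layer} sets up the algorithm and proves the required property of the initialisation. Sections~\ref{sec:sparse} to~\ref{sec:normalised} treat the four cases.

\subsection{Background information}
\subsubsection{Barron spaces}
Let $\sigma(s)=\max(0,s)$, let $\X$ be the closed unit ball of $\R^{d+1}$, and let $\Omega=S^d$ be its boundary. Networks with biases on the unit ball of $\R^d$ are included through $x\mapsto(x,1)/\sqrt2$. For a probability measure $\rho$ on $\X$, a signed measure $\mu$ on $\Omega$ and $r\in L^2(\rho)$, put
\[
K\mu(x)=\int_\Omega\sigma(w\cdot x)\,d\mu(w),\qquad J(\mu)=|\mu|(\Omega),\qquad L_\rho r(w)=\int_\X\sigma(w\cdot x)r(x)\,d\rho(x).
\]
The functions $K\mu$ are the Barron functions, and the Barron norm is the least value of $J$ among all representations. We use one result from approximation theory.

\begin{proposition}[Siegel, 2023, Theorem 1; Matou\v{s}ek, 1996, for $d\ge4$]\label{prop:zonoid}
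For every probability measure $\pi$ on $S^d$ and every $M\ge1$, there is a probability measure $\pi'$ supported on at most $M$ points of $S^d$ such that
\[
\sup_{w\in S^d}\Big|\int|w\cdot z|\,d(\pi-\pi')(z)\Big|\le C_dM^{-\frac12-\frac3{2d}}.
\]
\end{proposition}

This exponent is optimal for networks, even in $L^2$. For the uniform distribution on the ball of $\R^d$, the worst-case error of networks with $M$ neurons over the Barron unit ball is at least $c_d(M\log M)^{-1/2-3/(2d)}$ (Siegel, 2023, Section 1).

\subsubsection{The inverse scale space flow}
For $f\in L^2(\rho)$, the flow of Heeringa et al.\ (2023), with constant weight on $\Omega$, is
\begin{equation}\label{eq:iss}
\partial_sr_s=f-K\mu_s,\qquad L_\rho r_s\in\partial J(\mu_s),\qquad r_0=0 .
\end{equation}
By Br\'ezis (1973, Theorem 3.1) it has a unique Lipschitz solution $r$. Let $\mathcal C=\{r\in L^2(\rho):\sup_\Omega|L_\rho r|\le1\}$. The subgradient condition implies
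\begin{equation}\label{eq:normal}
r_s\in\mathcal C,\qquad J(\mu_s)=\ip{K\mu_s}{r_s},\qquad\ip{K\mu_s}{r-r_s}\le0\quad\text{for all }r\in\mathcal C .
\end{equation}

\subsection{Notation and definitions}
Euclidean norms are written $|\cdot|$. For a scalar or vector measure, $\norm\nu$ is the total variation. For a function on $\X$, $\norm f$ is the $L^2(\rho)$ norm. The standard Gaussian measure on $\R^{d+1}$ is $\gamma$. Constants $C$ are universal unless stated otherwise, and $c_d,C_d$ depend only on $d$. Throughout, $d\ge1$, $N\ge2$, and
\[
\ell=50(d+\log N),\qquad\alpha=1/\ell .
\]
Markov's inequality applied to $e^{|w|^2/4}$ gives
\begin{equation}\label{eq:tail}
\gamma\{|w|>\sqrt\ell\}\le2^{(d+1)/2}e^{-\ell/4}\le\frac1{2N^2}.
\end{equation}
For a binomial variable $Y$, Markov's inequality applied to $e^{\pm Y}$ gives
\begin{equation}\label{eq:chernoff}
\mathbb P(Y\ge2\E Y+x)\le e^{-x},\qquad\mathbb P(Y\le\tfrac12\E Y-x)\le e^{-x}.
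\end{equation}
We use symmetrisation, the contraction principle and the Sudakov--Fernique inequality in their standard forms (Ledoux \& Talagrand, 1991).

\section{Bregman training of a Gaussian layer}\label{sec:layer}
In this section, we write down LinBreg for one layer inside an arbitrary model. We then identify the function that governs its inactive neurons, and prove the property of the initialisation on which the later sections rest.

At step $n$ the layer is the map
\[
F_n:\X\to\R^m,\qquad F_n(z)=\sum_{j=1}^Nc_j^n\,\sigma(w_j^n\cdot z).
\]
The rest of the model and the data enter only through an $\R^m$-valued measure $\nu_n$ on $\X$. For a minibatch, $\nu_n=\sum_ie_i\delta_{z_i}$, where the $z_i$ are the inputs of the layer and $-e_i$ is the gradient of the batch loss with respect to the corresponding output. Given a threshold $\lambda>0$, a step size $\tau>0$ and a ratio of learning rates $\beta\ge0$, the iteration is
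\begin{subequations}\label{eq:linbreg}
\begin{align}
v_j^{n+1}&=v_j^n+\tau\int\sigma(w_j^n\cdot z)\,d\nu_n(z),&v_j^0&=0,\\
c_j^{n+1}&=\big(1-\lambda/|v_j^{n+1}|\big)_+\,v_j^{n+1},&c_j^0&=0,\\
w_j^{n+1}&=w_j^n+\beta\tau\int\sigma'(w_j^n\cdot z)\,z\,\ip{c_j^n}{d\nu_n(z)},&w_j^0&=\omega_j .
\end{align}
\end{subequations}
Here $\sigma'(0)$ is any number in $[0,1]$. Except in Section~\ref{sec:normalised}, the $\omega_j$ are independent with law $\gamma$.

For $\beta=1$, this is Algorithm 1 of Bungert et al.\ (2022) with the regulariser $\lambda\sum_j|c_j|$. Other initial variances, input radii and elastic net parameters amount to rescaling $\lambda$, $\tau$ and $\beta$. We call neuron $j$ \emph{active} at step $n$ if $c_j^n\ne0$, and we write $|c^n|^2=\sum_j|c_j^n|^2$.

\subsection{The dual function}
Define
\begin{equation}\label{eq:dual}
p_n(w)=\tau\sum_{i<n}\int\sigma(w\cdot z)\,d\nu_i(z),\qquad B_n=\tau\sum_{i<n}\norm{\nu_i}.
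\end{equation}
Up to and including the first step at which neuron $j$ is active, we have $w_j^n=\omega_j$ and $v_j^n=p_n(\omega_j)$.

Let $\PC_B$ be the set of functions $w\mapsto\int_\X\sigma(w\cdot z)\,d\nu(z)$ with $\nu$ an $\R^m$-valued measure and $\norm\nu\le B$. These functions are positively homogeneous and $B$-Lipschitz, and $p_n\in\PC_{B_n}$.

\begin{lemma}[Covering]\label{lem:cover}
For $s\ge2$ there is a set of at most $e^{\HS(s)}$ continuous, positively homogeneous functions that approximates each element of $\PC_B$ within $B/s$, uniformly on $\Omega$. One may take
\[
\HS(s)=C(d+m)s^2\log s,\qquad\text{and for $m=1$ also}\qquad\HS(s)=C_d\,s^{\frac{2d}{d+3}}\log s .
\]
\end{lemma}
\begin{proof}
We may assume $B=1$. By polar decomposition, $p(w)=\E[e\,\sigma(w\cdot z)]$ for a random pair with $|e|,|z|\le1$. Let $p^M$ be the average over $M$ independent copies $(e_i,z_i)$, and let $g_i,g_i'$ be independent standard normal variables. For arguments in $[-1,1]$ we have $|a\sigma(b)-a'\sigma(b')|^2\le2|a-a'|^2+2|b-b'|^2$. With suprema over unit vectors $w$ and $y$, it follows that
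\begin{align*}
\E\sup_w|p-p^M|&\le\frac{\sqrt{2\pi}}M\,\E\sup_{w,y}\sum_ig_i\ip y{e_i}\sigma(w\cdot z_i)&&\text{symmetrisation}\\
&\le\frac{2\sqrt\pi}M\,\E\sup_{w,y}\sum_i\big(g_i\ip y{e_i}+g_i'\,w\cdot z_i\big)&&\text{Sudakov--Fernique}\\
&\le8/\sqrt M .
\end{align*}
So $p$ is within $1/(2s)$ of a network $\sum_{i\le M}e_i\sigma(w\cdot z_i)$ with $|e_i|,|z_i|\le1$ and $M\le Cs^2$.

For $m=1$, the same holds with $M\le C_ds^{2d/(d+3)}$. To see this, move $\nu$ to the sphere by homogeneity, write $\sigma(b)=(|b|+b)/2$, and apply Proposition~\ref{prop:zonoid} to the positive and negative parts of $\nu$. Each absolute value takes two neurons, and so does the linear part.

Finally, round the $e_i$ and $z_i$ to $1/(4sM)$-nets of the unit balls. This changes the network by at most $1/(2s)$ on $\Omega$ and leaves at most $(12sM)^{M(d+1+m)}$ networks.
\end{proof}

\subsection{The Gaussian initialisation}
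Fix $\lambda,\bar B>0$. A continuous, positively homogeneous function $p$ is \emph{admissible} if it is within $\lambda\ell^{-3/2}$ of an element of $\PC_{\bar B}$, uniformly on $\Omega$. This tolerance will absorb measurement noise. Put
\begin{equation}\label{eq:H}
H=\ell+\HS\big(2+\bar B\ell^{3/2}/\lambda\big),\qquad\NC_p(a)=\#\{j:|p(\omega_j)|>a\lambda\}.
\end{equation}

\begin{proposition}[No crowding at the threshold]\label{prop:init}
There is an event $\EC(\lambda,\bar B)$, determined by $\omega_1,\dots,\omega_N$ and of probability at least $1-1/N$, on which $\max_j|\omega_j|\le\sqrt\ell$ and every admissible $p$ satisfies
\begin{align}
\NC_p(1-2\alpha)&\le e^{12}\big(\NC_p(1+2\alpha)+H\big),\label{eq:crowd}\\
N\gamma\{|w|\le\sqrt\ell,\ |p(w)|>\lambda\}&\le e^{12}\big(\NC_p(1+2\alpha)+H\big).\label{eq:measure}
\end{align}
\end{proposition}
\begin{proof}
Take the set from Lemma~\ref{lem:cover} for $\PC_{\bar B}$ with $s=2+\bar B\ell^{3/2}/\lambda$. For each of its elements $q$, define
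\[
A_q=\{|w|\le\sqrt\ell,\ |q(w)|>(1-4\alpha)\lambda\},\qquad A_q^+=\{|q(w)|>(1+4\alpha)\lambda\}.
\]
Let $\theta=(1+4\alpha)/(1-4\alpha)$. Since $\alpha\le1/50$, we have $\theta^2-1\le20\alpha$. Homogeneity gives $\theta A_q\subseteq A_q^+$, and therefore
\begin{equation}\label{eq:dilation}
\gamma(A_q^+)\ge\theta^{d+1}\int_{A_q}e^{-(\theta^2-1)|w|^2/2}\,d\gamma(w)\ge e^{-10}\gamma(A_q).
\end{equation}

Let $X_q$ and $Y_q$ count the $\omega_j$ in $A_q$ and in $A_q^+$. Let $\EC(\lambda,\bar B)$ be the event that $\max_j|\omega_j|\le\sqrt\ell$ and that, for all $q$,
\[
X_q\le2N\gamma(A_q)+H,\qquad N\gamma(A_q^+)\le2Y_q+2H .
\]
There are at most $e^{H-\ell}$ functions $q$. By \eqref{eq:tail} and \eqref{eq:chernoff}, the event fails with probability at most $1/(2N)+2e^{-\ell}\le1/N$. On the event, \eqref{eq:dilation} shows that both $X_q$ and $N\gamma(A_q)$ are at most $e^{12}(Y_q+H)$.

For an admissible $p$ there is a $q$ with $|p-q|\le2\lambda\ell^{-3/2}$ on $\Omega$, and thus $|p-q|\le2\alpha\lambda$ on the ball of radius $\sqrt\ell$. Then $\NC_p(1-2\alpha)\le X_q$ and $Y_q\le\NC_p(1+2\alpha)$, and the set in \eqref{eq:measure} lies in $A_q$.
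\end{proof}

\section{Sparsity in arbitrary architectures}\label{sec:sparse}
In this section, we bound the number of active neurons without using convexity or any model for the data. The measures $\nu_n$ may depend on the initialisation in any way. Given $\bar B,B,Q>0$, take $H$ from \eqref{eq:H} and put
\begin{equation}\label{eq:k}
\begin{gathered}
W=\sqrt\ell+\beta B\sqrt Q,\qquad k=e^{14}\Big(H+\frac{Q\ell^2}{\lambda^2}+QBW\Big(\frac{\beta B^2\ell}{\lambda}\Big)^3\Big),\\
k^*=\big(1+B\ell^{3/2}/\lambda\big)\,k .
\end{gathered}
\end{equation}
If all parameters other than $N$ are fixed, then $k=\mathcal O(\log^{7/2}N)$ and $k^*=\mathcal O(\log^5N)$.

\begin{theorem}[Sparsity]\label{th:sparse}
Let $\bar B=B$. On the event $\EC(\lambda,B)$, the following holds for all runs of \eqref{eq:linbreg} simultaneously. If
\begin{equation}\label{eq:bounded}
B_T\le B\qquad\text{and}\qquad|c^n|^2\le Q\quad\text{for all }n\le T,
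\end{equation}
then at most $k$ neurons are active at any step $n\le T$, and at most $k^*$ neurons are ever active up to step $T$.

Moreover, \eqref{eq:bounded} holds with $B=tG$ and $Q=3tG^2$ whenever $\tau T\le t$ and
\begin{equation}\label{eq:signals}
\norm{\nu_n}\le G,\quad\int\ip{F_n}{d\nu_n}\le G^2\quad\text{for all }n<T,\qquad\tau\le\min\Big\{\frac1{kW^2},\frac\lambda{\ell GW}\Big\}.
\end{equation}
\end{theorem}

The first two conditions in \eqref{eq:signals} hold if the back-propagated gradients and the outputs of the layer on the batch are bounded by $G$. The step size has to decrease only polylogarithmically with the width.

For normalised architectures these conditions can be verified. Let $\psi(u)=u/\sqrt{1+|u|^2}$ and consider the residual network
\begin{equation}\label{eq:resnet}
z_0=x\in\X,\qquad z_l=\psi\big(z_{l-1}+F^{(l)}(z_{l-1})\big),\quad l=1,\dots,D,
\end{equation}
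where each $F^{(l)}$ is a Gaussian layer of width $N$ with $m=d+1$. Let the loss $\mathcal L(z_D,y)$ satisfy $|\nabla_z\mathcal L|\le1$ on $\X$. All layers are trained together by \eqref{eq:linbreg} on batch averages of this loss.

\begin{theorem}[Residual networks]\label{th:deep}
There are constants $a=a(D)$ and $C=C(D,t,\lambda,\beta)$ such that the following holds with probability at least $1-D/N$. For every sequence of batches and every step size $\tau\le1/(C\ell^a)$, at most $C\ell^a$ neurons of \eqref{eq:resnet} are ever active during the first $t/\tau$ steps.
\end{theorem}

\begin{remark}
Neurons that are never active affect neither the forward pass nor the gradients of the other neurons. If we delete them and retrain the rest from the same initial weights on the same batches, then every iterate is reproduced exactly. The remaining subnetwork is therefore a winning ticket for this optimiser.
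\end{remark}

We first turn Proposition~\ref{prop:init} into a statement about the iteration. The point to check is that few neurons move far enough to lose contact with the dual function.

\begin{proposition}\label{prop:count}
Assume $\EC(\lambda,\bar B)$. Suppose that $B_n\le B$, and that for all $i\le n$ the function $p_i$ is admissible and $|c^i|^2\le Q$. Then
\begin{enumerate}
\item $|w_j^n-\omega_j|\le\beta B\sqrt Q$, $\ |w_j^n|\le W$ and $|v_j^n-p_n(\omega_j)|\le\beta B^2\sqrt Q$ for all $j$,
\item at most $k$ indices satisfy $|v_j^n|>(1-\alpha)\lambda$,
\item $\gamma\{|w|\le\sqrt\ell,\ |p_n(w)|>\lambda\}\le k/N$,
\item at most $k^*$ neurons are ever active up to step $n$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $M_j=\max_{i\le n}|c_j^i|\le\sqrt Q$. The update of $w_j$ gives $|w_j^i-\omega_j|\le\beta BM_j$ for $i\le n$. Comparing the update of $v_j$ with \eqref{eq:dual}, we obtain
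\begin{equation}\label{eq:drift}
|v_j^n-p_n(\omega_j)|\le\beta B^2M_j .
\end{equation}
This proves (1).

Shrinkage is $1$-Lipschitz, so $|c_j^{i+1}-c_j^i|\le\tau\norm{\nu_i}W$. Since $|a^3-b^3|\le\frac32(a^2+b^2)|a-b|$ and $c_j^0=0$,
\[
\sum_jM_j^3\le\sum_{i<n}\sum_j\tfrac32\big(|c_j^i|^2+|c_j^{i+1}|^2\big)\tau\norm{\nu_i}W\le3QBW .
\]
Hence the set $I=\{j:\beta B^2M_j>\alpha\lambda\}$ has at most $3QBW(\beta B^2\ell/\lambda)^3$ elements.

If $j\notin I$ and $|p_n(\omega_j)|>(1+2\alpha)\lambda$, then \eqref{eq:drift} gives $|c_j^n|>\alpha\lambda$. Therefore
\[
\NC_{p_n}(1+2\alpha)\le\#I+Q\ell^2/\lambda^2 .
\]
Inserting this into \eqref{eq:measure} proves (3). Inserting it into \eqref{eq:crowd} gives
\begin{equation}\label{eq:near}
\NC_{p_n}(1-2\alpha)+\#I\le k .
\end{equation}
By \eqref{eq:drift}, every index in (2) belongs to $I$ or is counted by $\NC_{p_n}(1-2\alpha)$. This proves (2).

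For (4), group the steps $i\le n$ by the value of $\lfloor B_i\ell^{3/2}/\lambda\rfloor$. There are at most $1+B\ell^{3/2}/\lambda$ groups. Suppose neuron $j$ is first active at step $i$, and let $i'$ be the first step of that group. Then $|p_i(\omega_j)|>\lambda$ and
\[
|p_i(\omega_j)-p_{i'}(\omega_j)|\le(B_i-B_{i'})\sqrt\ell\le\alpha\lambda .
\]
So $j$ is counted by $\NC_{p_{i'}}(1-2\alpha)$, which is at most $k$ by \eqref{eq:near} applied at step $i'$.
\end{proof}

The next lemma shows that the stability of a step depends on $k$ instead of $N$.

\begin{lemma}[Energy]\label{lem:energy}
In the situation of Proposition~\ref{prop:count}, suppose that $\tau\norm{\nu_n}W\le\alpha\lambda$. Then
\[
|c^{n+1}|^2\le|c^n|^2+2\tau\int\ip{F_n}{d\nu_n}+\tau^2kW^2\norm{\nu_n}^2 .
\]
\end{lemma}
\begin{proof}
Each increment $h_j=v_j^{n+1}-v_j^n$ has norm at most $\tau\norm{\nu_n}W\le\alpha\lambda$. So $c_j^n=c_j^{n+1}=0$ for all $j$ outside the at most $k$ indices of Proposition~\ref{prop:count}(2). The gradient of $v\mapsto(|v|-\lambda)_+^2$ is twice the shrinkage map and is $2$-Lipschitz. For those indices we thus have $|c_j^{n+1}|^2\le|c_j^n|^2+2\ip{c_j^n}{h_j}+|h_j|^2$. Summing over them gives the claim.
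\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sparse}]
If $B_T\le B$, then $p_n\in\PC_B$ is admissible for all $n\le T$. The first statement is therefore Proposition~\ref{prop:count}(2) and (4).

Under \eqref{eq:signals} we have $B_T\le tG$. Suppose that $|c^i|^2\le3i\tau G^2$ for all $i\le n$, where $n<T$. Then Lemma~\ref{lem:energy} applies and gives $|c^{n+1}|^2\le|c^n|^2+3\tau G^2$. The second statement follows by induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:deep}]
We argue backwards through the layers. Suppose that, at all steps and for all examples, the gradient $g$ of the loss with respect to $z_l$ has norm at most a deterministic number $G_l\ge2$. This is true for $l=D$ with $G_D=2$.

Write $z=z_{l-1}\in\X$ and $u=z+F^{(l)}(z)$. The Jacobian $\psi'(u)$ is symmetric, has norm at most $1$, and satisfies $|\psi'(u)u|\le1$. Hence
\[
|\psi'(u)g|\le G_l,\qquad|\ip{F^{(l)}(z)}{\psi'(u)g}|=|\ip{\psi'(u)(u-z)}g|\le2G_l\le G_l^2 .
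\]
Averaging over the batch gives the first two conditions of \eqref{eq:signals} for layer $l$. Let $Q_l,W_l,k_l,k_l^*$ be the resulting constants.

Suppose that $\EC(\lambda,tG_l)$ holds for this layer and that $\tau$ satisfies the third condition. By Theorem~\ref{th:sparse} and Proposition~\ref{prop:count}(1), the Jacobian of $F^{(l)}$ has norm at most $\sum_j|c_j^n||w_j^n|\le\sqrt{k_lQ_l}\,W_l$ at all steps. We may therefore take $G_{l-1}=G_l(1+\sqrt{k_lQ_l}\,W_l)$.

Since $d+1\le\ell$, all these quantities are bounded by polynomials in $\ell$ whose degrees depend only on $D$. A union bound over the $D$ events finishes the proof.
\end{proof}

\section{Learning from noisy samples}\label{sec:learning}
In this section, we prove that the few activated neurons are enough to learn any Barron function. We take $m=1$, so that $F_n$ is a shallow network.

Let $(x_n,y_n)$ be independent, identically distributed and independent of the initialisation. We assume that $x_n\sim\rho$, $\E[y_n\mid x_n]=f(x_n)$ and $\operatorname{Var}(y_n\mid x_n)\le\eta^2$. One pass of LinBreg on the squared loss is \eqref{eq:linbreg} with
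\[
\nu_n=e_n\delta_{x_n},\qquad e_n=y_n-F_n(x_n).
\]
We assume that some measure $\mu^\dagger$ satisfies
\[
J(\mu^\dagger)\le R,\qquad\norm{f-K\mu^\dagger}\le\varepsilon,\qquad\text{where }0<\varepsilon\le R/2 .
\]
In particular, $f$ may be any Barron function of norm at most $R$. Put
\[
\kappa=R/\varepsilon,\qquad\chi=1+\eta/\varepsilon,\qquad\Lambda(s)=\min\{s^2,\,6d\log s\}.
\]

\begin{theorem}[Learning]\label{th:learning}
Let $\lambda>0$ and $\beta\ge0$ be arbitrary. Define $H,W,k,k^*$ by \eqref{eq:H} and \eqref{eq:k} with
\[
\bar B=42\lambda\kappa,\qquad B=42\lambda\kappa\chi,\qquad Q=240\lambda R .
\]
Suppose that
\begin{equation}\label{eq:parameters}
N\ge9k\,e^{\Lambda(42\kappa)},\qquad\tau\le\frac{10^{-6}}{kW^2\chi^2},\qquad T=\Big\lceil\frac{\lambda R}{\tau\varepsilon^2}\Big\rceil .
\end{equation}
Then, with probability at least $9/10$,
\[
\frac1T\sum_{n<T}\norm{F_n-f}^2\le C\varepsilon^2,
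\]
at most $k$ neurons are active at any step $n\le T$, and at most $k^*$ neurons are ever active up to step $T$.
\end{theorem}

The numbers $k$ and $k^*$ are bounded by polynomials in $d$, $\log N$, $\kappa$, $\chi$, $R$, $\beta$, $\lambda$ and $1/\lambda$. The same holds for $T$ when $\tau$ is as large as allowed. In particular, the condition on $N$ is met by all sufficiently wide networks. Since $H$ does not depend on $\lambda$ here, we can tune the threshold.

\begin{corollary}[Optimal size]\label{cor:tuned}
Take $\lambda=R\ell^2/H$ and the largest step size in \eqref{eq:parameters}. Let $\beta\ge0$ be so small that $W\le2\sqrt\ell$ and $QBW(\beta B^2\ell/\lambda)^3\le H$. Then Theorem~\ref{th:learning} holds with
\[
T\le C\kappa^2\chi^2\ell^3,\qquad k\le C\min\Big\{d\kappa^2,\ C_d\,\kappa^{\frac{2d}{d+3}}\Big\}\,\ell^3\log(\kappa\ell),
\]
for every $N\ge\min\{(Cd)^Ce^{C\kappa^2},\ (C\kappa)^{Cd}\}$.
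\end{corollary}
\begin{proof}
These choices give $k\le CH$ and $T\le C\kappa^2\ell^2(k/H)W^2\chi^2$. Now use the smaller of the two bounds in Lemma~\ref{lem:cover}.
\end{proof}

For fixed $d$ and $N$ polynomial in $\kappa$, the networks have $\kappa^{2d/(d+3)}\mathrm{polylog}(\kappa)$ active neurons. By the lower bound quoted after Proposition~\ref{prop:zonoid}, no method can improve this exponent. For fixed accuracy, a width polynomial in $d$ suffices.

\begin{remark}
Equal learning rates are covered by the first of the two bounds on $k$ when $R\le1$ and $\eta\le\varepsilon$. Indeed, the first choice of $\HS$ gives $\lambda\le CR/(\kappa^2\ell)$, so that $B$, $Q$ and $B^2\ell/\lambda$ are bounded. For $\beta=1$ this yields $W\le C\sqrt\ell$ and $k\le CH$.
\end{remark}

To prove the theorem, we show that the inactive neurons bound the dual function on all of $\Omega$. This takes the place of the constraint $r_s\in\mathcal C$ in the flow.

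\begin{lemma}[Dual bound]\label{lem:dual}
In the situation of Proposition~\ref{prop:count}, let $s\ge2$ and $N\ge9ke^{\Lambda(s)}$. Then
\[
\sup_\Omega|p_n|\le3\lambda+2\bar B/s .
\]
\end{lemma}
\begin{proof}
Choose $p\in\PC_{\bar B}$ within $\lambda\ell^{-3/2}$ of $p_n$ on $\Omega$, and let $A=\{|p|>2\lambda\}$. Proposition~\ref{prop:count}(3) and \eqref{eq:tail} give $\gamma(A)\le2k/N$.

Suppose that $|p(u)|>2\lambda+2\bar B/s$ for some $u\in\Omega$. Let $(a,b)$ be $(s,1)$ or $(1,1/s)$, and let $\pi$ be the law of $au+bg$ with $g\sim\gamma$. We have $|p(au)|>2\lambda+2b\bar B$. The integral representation of $p$ gives
\[
\E|p(au+bg)-p(au)|\le b\bar B\sup_{z\in\X}\E|g\cdot z|\le b\bar B .
\]
By Markov's inequality, $\pi(A)\ge1/2$. The data processing inequality for relative entropy then yields
\[
\mathrm{KL}(\pi\,|\,\gamma)\ge\pi(A)\log\frac1{\gamma(A)}-\log2\ge\frac12\log\frac N{8k}>\frac{\Lambda(s)}2 .
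\]
On the other hand, $\mathrm{KL}(\pi\,|\,\gamma)\le a^2/2+(d+1)\log(1/b)$, which is at most $\Lambda(s)/2$ for one of the two choices of $(a,b)$. This contradiction shows that $\sup_\Omega|p|\le2\lambda+2\bar B/s$.
\end{proof}

The proof of the theorem is an induction. Bounded energy implies sparsity, sparsity implies the dual bound, and the dual bound controls the energy at the next step.

\begin{proof}[Proof of Theorem~\ref{th:learning}]
Let $t=\tau T$ and $f^\dagger=K\mu^\dagger$. Since $k\ge R\ell^2/\lambda$ and $W^2\ge\ell$, the choices \eqref{eq:parameters} imply
\begin{equation}\label{eq:small}
\tau\chi^2W^2\le\frac{10^{-6}\lambda}{R\ell^2},\qquad T\ge10^6\chi^2,\qquad\lambda R\le t\varepsilon^2\le2\lambda R .
\end{equation}
Split $e_i=\Delta_i+h_i+\xi_i$, where
\[
\Delta_i=(f^\dagger-F_i)(x_i),\qquad h_i=(f-f^\dagger)(x_i),\qquad\xi_i=y_i-f(x_i).
\]

\emph{Step 1: the good event.} Let $I_i$ be the indicator of $\sum_{l\le i}\Delta_l^2\le121T\varepsilon^2$. Each of the following four bounds fails with probability at most $1/100$:
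\begin{gather}
\sum_{i<T}h_i^2\le100T\varepsilon^2,\qquad\sum_{i<T}\xi_i^2\le100T\eta^2,\label{eq:good1}\\
\max_{n\le T}\sup_{u\in\Omega}\Big|\sum_{i<n}\xi_i\sigma(u\cdot x_i)\Big|\le400\eta\sqrt T,\qquad\max_{n\le T}\Big|\sum_{i<n}\xi_i\Delta_iI_i\Big|\le T\varepsilon^2 .\label{eq:good2}
\end{gather}
The first two follow from Markov's inequality. In the third, the supremum over $u$ is a submartingale in $n$. By symmetrisation and contraction its mean at $n=T$ is at most $4\eta\sqrt T$, so Doob's inequality applies. In the fourth, $\Delta_iI_i$ is determined by the past and $x_i$. The sum is thus a martingale with second moment at most $121T\varepsilon^2\eta^2$, and Doob's inequality bounds the failure probability by $121\chi^2/T$.

In Steps 2 to 4 we assume \eqref{eq:good1}, \eqref{eq:good2} and $\EC(\lambda,\bar B)$. We prove by induction on $n\le T$ that
\begin{equation}\label{eq:induction}
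|c^n|^2+\tau\sum_{i<n}\Delta_i^2\le120\,t\varepsilon^2 .
\end{equation}
This is clear for $n=0$. Suppose that it holds at all steps up to $n$.

\emph{Step 2: sparsity and the dual bound.} We have $|c^i|^2\le Q$ for $i\le n$. The Cauchy--Schwarz inequality gives
\[
\tau\sum_{i<n}|\Delta_i+h_i|\le21t\varepsilon\le\bar B,\qquad B_n\le21t\varepsilon+10t\eta\le B .
\]
By \eqref{eq:good2} and \eqref{eq:small}, the noise contributes at most
\[
400\eta\tau\sqrt T\le400\chi\sqrt{2\tau\lambda R}\le\lambda\ell^{-3/2}
\]
to each $p_i$ on $\Omega$. So $p_i$ is admissible for $i\le n$, and Proposition~\ref{prop:count} applies at all these steps. Lemma~\ref{lem:dual} with $s=42\kappa$ gives $\sup_\Omega|p_n|\le5\lambda$.

\emph{Step 3: the next step is small.} Let $n<T$. At most $k$ neurons are active, and $R\le\sqrt{kQ}$. Hence
\begin{equation}\label{eq:sup}
\sup_\X|f^\dagger-F_n|^2\le\big(R+\sqrt{kQ}\,W\big)^2\le4kQW^2\le T\varepsilon^2 .
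\end{equation}
Together with \eqref{eq:induction}, this shows that $I_i=1$ for all $i\le n$. It also gives $\sum_{i\le n}e_i^2\le441T\varepsilon^2\chi^2$. By \eqref{eq:parameters} and \eqref{eq:small}, it follows that
\[
\max_{i\le n}\tau|e_i|W\le21\chi W\sqrt{2\tau\lambda R}\le\alpha\lambda,\qquad\tau^2kW^2\sum_{i\le n}e_i^2\le t\varepsilon^2 .
\]
In particular, $\sup_\Omega|p_{n+1}|\le6\lambda$, and Lemma~\ref{lem:energy} applies at all steps $i\le n$.

\emph{Step 4: the energy.} We have $2e_i\Delta_i\ge\Delta_i^2-h_i^2+2\xi_i\Delta_i$. With all sums taken over $i\le n$,
\begin{align*}
|c^{n+1}|^2&\le2\tau\sum e_iF_i(x_i)+t\varepsilon^2&&\text{Lemma~\ref{lem:energy}}\\
&=2\int p_{n+1}\,d\mu^\dagger-2\tau\sum e_i\Delta_i+t\varepsilon^2&&\eqref{eq:dual}\\
&\le12\lambda R-\tau\sum\Delta_i^2+\tau\sum h_i^2-2\tau\sum\xi_i\Delta_i+t\varepsilon^2\\
&\le115\,t\varepsilon^2-\tau\sum\Delta_i^2 .&&\eqref{eq:small}\text{--}\eqref{eq:good2}
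\end{align*}
This proves \eqref{eq:induction} at step $n+1$ and closes the induction. The bounds on the numbers of neurons follow from Step 2.

\emph{Step 5: the population error.} Let $I_n'$ be the indicator that $\sum_{i<n}\Delta_i^2\le120T\varepsilon^2$ and $\sup_\X|f^\dagger-F_n|^2\le T\varepsilon^2$. Looking at the last $n<T$ with $I_n'=1$, we see that $\sum_{n<T}I_n'\Delta_n^2\le121T\varepsilon^2$ always holds. Since $x_n$ is independent of $(I_n',F_n)$,
\[
\E\sum_{n<T}I_n'\norm{f^\dagger-F_n}^2=\E\sum_{n<T}I_n'\Delta_n^2\le121T\varepsilon^2 .
\]
So the sum on the left is at most $12100T\varepsilon^2$ with probability at least $99/100$. On the good event, all $I_n'$ equal $1$ by \eqref{eq:induction} and \eqref{eq:sup}. Since $\norm{f-f^\dagger}\le\varepsilon$, the error bound follows. The total failure probability is at most $5/100+1/N\le1/10$.
\end{proof}

\section{Infinite width}\label{sec:limit}
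In this section, we show that LinBreg is a sparse discretization of the flow \eqref{eq:iss}. We take $m=1$ and full gradients, so that $d\nu_n=(f-F_n)\,d\rho$. The path norm of the network is $J_n=\sum_j|c_j^n||w_j^n|$.

\begin{theorem}[Convergence to the flow]\label{th:limit}
Fix $d$, $\rho$, $f\in L^2(\rho)$, $\beta\ge0$ and $t>0$. Let $\lambda=\sqrt{2\log N}$ and $\tau\le(\log N)^{-4}$. Then, in probability as $N\to\infty$,
\[
\int_0^t\norm{F_{\lfloor s/\tau\rfloor}-K\mu_s}^2+\big|J_{\lfloor s/\tau\rfloor}-J(\mu_s)\big|^2\,ds\to0 .
\]
With probability tending to one, only $\mathcal O(\log^4N)$ neurons are ever active during these steps.
\end{theorem}

The case $f=0$ is trivial. Otherwise put $T=\lceil t/\tau\rceil$, $Q=(t+1)\norm f^2$ and $\bar B=B=\sqrt2(t+1)\norm f$. Then $k=\mathcal O(\ell^2\log\ell)$, $k^*=\mathcal O(\ell^3\log\ell)$ and $W=\mathcal O(\sqrt\ell)$, so that
\[
\vartheta:=\tau kW^2\to0 .
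\]
We work on the event that $\EC(\lambda,B)$ holds and $\max_j|\omega_j|\le\lambda+\sqrt{d+1}+1$. By Gaussian concentration, its probability tends to one. Define $\hat r_n=\tau\sum_{i<n}(f-F_i)$, so that $p_n=L_\rho\hat r_n$. We first show that the iterates satisfy \eqref{eq:normal} approximately.

\begin{lemma}\label{lem:approx}
Let $0<\zeta\le1/2$. For $N$ large enough and all $n\le T$,
\begin{equation}\label{eq:apriori}
|c^n|^2+\frac\tau2\sum_{i<n}\norm{f-F_i}^2\le n\tau\norm f^2,\qquad\norm{\hat r_n}\le B,\qquad\tau\norm{f-F_n}\le\zeta,
\end{equation}
and
\begin{equation}\label{eq:approx}
\sup_\Omega|p_n|\le1+\zeta,\qquad|\ip{\hat r_n}{F_n}-J_n|\le\zeta J_n .
\end{equation}
Proposition~\ref{prop:count} and Lemma~\ref{lem:energy} apply at all these steps.
\end{lemma}
\begin{proof}
Suppose that the first bound in \eqref{eq:apriori} holds up to step $n$. By Cauchy--Schwarz, $\tau\sum_{i<n}\norm{f-F_i}\le B$, which bounds both $B_n$ and $\norm{\hat r_n}$. Proposition~\ref{prop:count} gives
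\[
\norm{\nu_n}\le\norm{f-F_n}\le\norm f+\sqrt{kQ}\,W=\mathcal O(\ell^2).
\]
For large $N$ this gives the third bound in \eqref{eq:apriori}, as well as $\tau\norm{\nu_n}W\le\alpha\lambda$. Lemma~\ref{lem:energy} yields
\begin{equation}\label{eq:fullenergy}
|c^{n+1}|^2\le|c^n|^2+2\tau\ip{f-F_n}f-(2-\vartheta)\tau\norm{f-F_n}^2 .
\end{equation}
Once $\vartheta\le1/2$, Young's inequality gives the first bound at step $n+1$. This proves \eqref{eq:apriori}.

Next suppose that $|p_n(u)|>1+\zeta$ for some $u\in\Omega$. Since $p_n$ is homogeneous and $B$-Lipschitz, for large $N$ we have $|p_n|>\lambda$ on the unit ball around $\lambda u/(1+\zeta/2)$. This ball lies in $\{|w|\le\sqrt\ell\}$ and has Gaussian measure at least $N^{-(1+\zeta/2)^{-2}-o(1)}$. That contradicts Proposition~\ref{prop:count}(3), so $\sup_\Omega|p_n|\le1+\zeta$.

It follows that $\ip{\hat r_n}{F_n}=\sum_jc_j^np_n(w_j^n)\le(1+\zeta)J_n$. For the lower bound, Proposition~\ref{prop:count}(1) gives $|p_n(w_j^n)-v_j^n|\le2\beta B^2\sqrt Q$ and $|w_j^n|\le\lambda+\mathcal O(1)$. Since $c_j^nv_j^n\ge\lambda|c_j^n|$, we obtain
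\[
\ip{\hat r_n}{F_n}\ge(\lambda-\mathcal O(1))\sum_j|c_j^n|\ge(1-\zeta)J_n .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:limit}]
The bound on the number of neurons is Proposition~\ref{prop:count}(4). By Lemma~\ref{lem:approx}, $\hat r_n/(1+\zeta)\in\mathcal C$ and $J_n\le2B\norm{F_n}$. Combining this with \eqref{eq:normal} and \eqref{eq:approx} gives
\[
\ip{K\mu_s}{\hat r_n-r_s}\le\zeta B\norm{K\mu_s},\qquad\ip{F_n}{r_s-\hat r_n}\le J_n-\ip{\hat r_n}{F_n}\le2\zeta B\norm{F_n}.
\]
Let $\hat r(s)$ interpolate the values $\hat r(n\tau)=\hat r_n$ linearly. For $n=\lfloor s/\tau\rfloor$ we have $\norm{\hat r(s)-\hat r_n}\le\zeta$. Hence, for almost every $s\le\tau T$,
\[
\partial_s\tfrac12\norm{\hat r(s)-r_s}^2=\ip{K\mu_s-F_n}{\hat r(s)-r_s}\le\zeta(2B+1)\big(\norm{K\mu_s}+\norm{F_n}\big).
\]
The time integral of the last bracket is bounded uniformly in $N$, by \eqref{eq:apriori} and because $r$ is Lipschitz. As $\zeta$ was arbitrary, $\hat r-r\to0$ uniformly on $[0,\tau T]$. The derivatives $\partial_s\hat r$ are bounded in $L^2([0,t];L^2(\rho))$, so they converge weakly to $\partial_sr$.

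By \eqref{eq:normal}, the function $s'\mapsto\ip{K\mu_s}{r_{s'}}$ is maximal at $s'=s$. So $\ip{K\mu_s}{\partial_sr_s}=0$ for almost every $s$, and $\int_0^t\norm{\partial_sr_s}^2ds=\ip{r_t}f$. Summing \eqref{eq:fullenergy} gives
\[
(2-\vartheta)\int_0^t\norm{\partial_s\hat r}^2ds\le2\ip{\hat r_T}f\to2\int_0^t\norm{\partial_sr_s}^2ds .
\]
The weak convergence is therefore strong. Since $\partial_s\hat r-\partial_sr=K\mu_s-F_{\lfloor s/\tau\rfloor}$, the networks converge as claimed. Finally, $J_n=(1+o(1))\ip{\hat r_n}{F_n}$ uniformly in $n$, and this converges in $L^2([0,t])$ to $\ip{r_s}{K\mu_s}=J(\mu_s)$.
\end{proof}

\section{Normalised initialisation}\label{sec:normalised}
In this section, we show that the lengths of the initial weights matter. A Gaussian initialisation and its projection onto the sphere span the same functions. With fixed hidden weights, the first activates polylogarithmically many neurons by Theorem~\ref{th:sparse}, whereas the second activates polynomially many.

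\begin{theorem}[Weights of equal length]\label{th:normalised}
Let the $\omega_j$ be independent and uniform on $S^d$, and let $\beta=0$. For all $\theta,B>0$ there is a $c>0$, depending only on $d$ and $\theta/B$, such that the following holds with probability at least $1-1/N$. In every run of \eqref{eq:linbreg}, with any $\lambda$ and $\tau$, every iterate with $B_n\le B$ and $\sup_\X|F_n|\ge\theta$ has at least $cN^{1/(d+1)}$ active neurons.
\end{theorem}
\begin{proof}
Let $a=\min(1,\theta/B)$. For $j,M\in\{1,\dots,N\}$, let $Y_{jM}$ count the indices $i\ne j$ with $|\omega_i-\omega_j|<a/M$. This variable is binomial with mean at least $2c_dN(a/M)^d$. By \eqref{eq:chernoff}, with probability at least $1-1/N$,
\[
Y_{jM}\ge c_dN(a/M)^d-3\log N\qquad\text{for all }j,M .
\]
Suppose that exactly $M$ neurons are active at step $n$. Then some $j$ has $|c_j^n|\ge\theta/M$, which means $|p_n(\omega_j)|\ge\lambda+\theta/M$. Since $p_n$ is $B$-Lipschitz, every neuron counted by $Y_{jM}$ is active. Hence $M^d(M+3\log N)\ge c_da^dN$.

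If $M\ge3\log N$, this gives the claim. Otherwise $N$ is bounded in terms of $d$ and $a$, and the claim follows from $M\ge1$.
\end{proof}

\section{Discussion}
In this work, we have bounded the number of neurons that Bregman training activates. The bound is polylogarithmic in the width and does not depend on the number of data points. For shallow networks the same argument gives global convergence, without a source condition, an incoherence condition or a Morse--Sard property.

The results separate the roles of the flow and of its discretization. The inverse scale space flow describes the function that a wide network computes and the size of its weights. The number of neurons is decided by how the parameter space is sampled. Weights of equal length lead to many nearly identical active neurons. Gaussian weights break these ties, so that LinBreg selects a set of points that attains the optimal approximation rate up to logarithms.

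Several limitations remain. The variables $v_j$ of the inactive neurons still have to be updated, so a step costs time linear in $N$, and the width in Corollary~\ref{cor:tuned} is exponential in $\min\{\kappa^2,d\log\kappa\}$. The error bound concerns the average over the iterates and not the last one. The optimal exponent is proved only for a small learning rate of the hidden weights, although polynomial bounds hold for every ratio $\beta$. The constants and the powers of $\ell$ have not been optimised, and they are too large to predict the sparsity at practical widths. For deep networks we prove sparsity but not convergence. Finally, our groups are the outgoing weights of a neuron, and the proofs do not cover regularisers acting on the incoming weights.

\section*{References}
\begingroup\small

Bach, F. (2017). Breaking the curse of dimensionality with convex neural networks. \emph{J. Mach. Learn. Res.}, 18.

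Benning, M., Betcke, M. M., Ehrhardt, M. J., \& Sch\"onlieb, C.-B. (2021). Choose your path wisely: Gradient descent in a Bregman distance framework. \emph{SIAM J. Imaging Sci.}, 14.

Berthier, R., \& Pillaud-Vivien, L. (2026). Incremental learning in mirror flows. arXiv:2606.23198.

Br\'ezis, H. (1973). \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}. North-Holland.

Bungert, L., Roith, T., Tenbrinck, D., \& Burger, M. (2022). A Bregman learning framework for sparse neural networks. \emph{J. Mach. Learn. Res.}, 23.

Burger, M., Gilboa, G., Osher, S., \& Xu, J. (2006). Nonlinear inverse scale space methods. \emph{Commun. Math. Sci.}, 4.

Chizat, L., \& Bach, F. (2018). On the global convergence of gradient descent for over-parameterized models using optimal transport. \emph{NeurIPS}.

de Dios, J., \& Bruna, J. (2020). On sparsity in overparametrised shallow ReLU networks. arXiv:2006.10225.

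Del Grande, L., Brune, C., \& Carioni, M. (2026). A dual certificate approach to sparsity in infinite-width shallow neural networks. arXiv:2603.17785.

Frankle, J., \& Carbin, M. (2019). The lottery ticket hypothesis: Finding sparse, trainable neural networks. \emph{ICLR}.

Heeringa, T. J., Roith, T., Brune, C., \& Burger, M. (2023). Learning a sparse representation of Barron functions with the inverse scale space flow. arXiv preprint.

Kalai, A., \& Vempala, S. (2005). Efficient algorithms for online decision problems. \emph{J. Comput. Syst. Sci.}, 71.

Ledoux, M., \& Talagrand, M. (1991). \emph{Probability in Banach spaces}. Springer.

Lunk, Y., Scott, S. J., \& Bungert, L. (2026). Sparse training of neural networks based on multilevel mirror descent. arXiv:2602.03535.

Malach, E., Yehudai, G., Shalev-Shwartz, S., \& Shamir, O. (2020). Proving the lottery ticket hypothesis: Pruning is all you need. \emph{ICML}.

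Matou\v{s}ek, J. (1996). Improved upper bounds for approximation by zonotopes. \emph{Acta Math.}, 177.

Nesterov, Y. (2009). Primal-dual subgradient methods for convex problems. \emph{Math. Program.}, 120.

Osher, S., Burger, M., Goldfarb, D., Xu, J., \& Yin, W. (2005). An iterative regularization method for total variation-based image restoration. \emph{Multiscale Model. Simul.}, 4.

Osher, S., Ruan, F., Xiong, J., Yao, Y., \& Yin, W. (2016). Sparse recovery via differential inclusions. \emph{Appl. Comput. Harmon. Anal.}, 41.

Pesme, S., \& Flammarion, N. (2023). Saddle-to-saddle dynamics in diagonal linear networks. \emph{NeurIPS}.

Pisier, G. (1981). Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}.

Raynaud, H. (1970). Sur l'enveloppe convexe des nuages de points al\'eatoires dans $\R^n$. \emph{J. Appl. Probab.}, 7.

R\'enyi, A., \& Sulanke, R. (1963). \"Uber die konvexe H\"ulle von $n$ zuf\"allig gew\"ahlten Punkten. \emph{Z. Wahrscheinlichkeitstheorie}, 2.

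Siegel, J. W. (2023). Optimal approximation of zonoids and uniform approximation by shallow neural networks. arXiv:2307.15285.

Siegel, J. W., \& Xu, J. (2022). Optimal convergence rates for the orthogonal greedy algorithm. \emph{IEEE Trans. Inf. Theory}, 68.

Spek, L., Heeringa, T. J., Schwenninger, F., \& Brune, C. (2023). Duality for neural networks through reproducing kernel Banach spaces. arXiv preprint.

Wojtowytsch, S. (2020). On the convergence of gradient descent training for two-layer ReLU-networks in the mean field regime. arXiv preprint.

Xiao, L. (2010). Dual averaging methods for regularized stochastic learning and online optimization. \emph{J. Mach. Learn. Res.}, 11.

Yin, W., Osher, S., Goldfarb, D., \& Darbon, J. (2008). Bregman iterative algorithms for $\ell_1$-minimization with applications to compressed sensing. \emph{SIAM J. Imaging Sci.}, 1.

\endgroup
\end{document}
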